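# Sharp Growth Rates for the Mean-Square Errors of the SMC-MeMBer and SMC-CBMeMBer Filters under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $L$ particles per track, the sequential Monte Carlo (SMC) implementations of the multitarget multi-Bernoulli (MeMBer) and cardinality-balanced MeMBer (CBMeMBer) filters have mean-square errors of at most $c_n/L$ after $n$ scans. This paper determines the worst-case exponential growth rate of $c_n$. The filters are unpruned, the motion is strongly mixing, the model functions and importance weights satisfy ratio bounds, and the numbers of births and measurements per scan are bounded. Then $c_n=O(n\Lambda^n)$, with a base independent of the model:

- $\Lambda=4$ for the MeMBer filter;
- $\Lambda=(19+\sqrt{37})/2\approx12.54$ for the modified CBMeMBer filter of Lian, Li, Han, and Chen;
- $\Lambda=25$ for the original CBMeMBer filter.

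Finite-state models with specially constructed measurement sequences show that none of these numbers can be lowered.

## 1. Introduction

The random finite set formulation of multitarget tracking [1] leads to a Bayes recursion that usually has to be approximated. Mahler proposed the probability hypothesis density (PHD) filter [2] and the MeMBer filter [1] for this purpose. In 2009, Vo et al. [3] corrected the cardinality bias of the latter and obtained the CBMeMBer filter.

Mean-square convergence was proved for the SMC-PHD filter by Clark and Bell [4] in 2006, and for the SMC-MeMBer and SMC-CBMeMBer filters by Lian et al. [5] in 2012. The constants in [5] are multiplied at each scan by a factor that grows with the number of tracks and diverges as the detection probability approaches one. By comparing upper bounds, Lian et al. suggested that cardinality balancing may require more particles. They also modified the CBMeMBer filter by retaining the MeMBer spatial density. Upper bounds alone cannot show whether either choice affects the growth of the error.

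Long-time behavior is better understood for other filters. Under strong mixing, ordinary particle filters have time-uniform errors [6, 7]. Under suitable regularity conditions, a particle number logarithmic in the horizon even controls their largest error over that horizon [8]. Caron et al. [9] obtained time-uniform bounds for the Bernoulli and PHD filters in certain parameter ranges. These results do not cover multi-Bernoulli recursions, for which we know of no published lower bound on the growth in time.

This paper gives upper and lower bounds with matching exponential rates for unpruned filters, under strong mixing and bounded ratios. As in [5], the measurement sequence is fixed and arbitrary. In the worst case, cardinality balancing raises the base of the growth from $4$ to $25$, and the modification in [5] lowers it to $(19+\sqrt{37})/2$.

The proofs use the telescoping argument of [6], logarithmic coordinates related to the Hilbert metric [7, 10], and the standard invariant-cone method [11]. The new ingredients are sharp derivative bounds for the updates, one of them in a norm that depends on the existence probabilities, and the examples that approach these bounds.

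## 2. MeMBer and CBMeMBer Filters

A track $(r,p)$ with existence probability $0<r<1$ and density $p$ is represented by the measure $\mu=rp/(1-r)$. We write $\mu(\phi)=\langle\mu,\phi\rangle$, so that $\mu(1)$ is the odds of existence.

Let $p_{S,k}$ and $p_{D,k}$ be the survival and detection probabilities, and let $\kappa_k$ be the clutter intensity. Put $q_k=1-p_{D,k}$, and let $\psi_{k,z}$ be $p_{D,k}$ times the likelihood of $z$. Finally, let $F_k\phi(\mathbf x')=\int\phi(\mathbf x)f_{k|k-1}(\mathbf x\mid\mathbf x')\,d\mathbf x$. Substituting $r=\mu(1)/(1+\mu(1))$ in the recursions of [3, 5] gives the following formulas, in which time indices are omitted.

*Prediction*

Each track is replaced by

$$\mu_P(\phi)=\frac{\mu(p_SF\phi)}{1+\mu(1-p_S)},\tag{2.1}$$

and the birth tracks are appended.

*Update*

Each predicted track $\mu_i$ leaves a legacy track

$$\mu_{L,i}(\phi)=\mu_i(q\phi),\tag{2.2}$$

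whose existence probability is $\ell_i=\mu_i(q)/(1+\mu_i(q))\le r_i$. For a measurement $z\in Z_k$, put $\psi=\psi_{k,z}$, $\kappa=\kappa_k(z)$, and

$$\begin{aligned}S(\phi)&=\sum_i(1-\ell_i)\mu_i(\psi\phi),& R(\phi)&=\sum_i\mu_i(\psi\phi),\\ A&=\sum_i(1-\ell_i)^2\mu_i(\psi),& B&=\sum_i\ell_i(1-\ell_i)\mu_i(\psi).\end{aligned}\tag{2.3}$$

Thus $S(1)=A+B$. The measurement creates the track

$$\mu_U(\phi)=\begin{cases}\dfrac{S(\phi)}{\kappa}&\text{(MeMBer)},\\[2mm] \dfrac{A}{\kappa+B}\,\dfrac{S(\phi)}{S(1)}&\text{(modified CBMeMBer [5])},\\[2mm] \dfrac{A}{\kappa+B}\,\dfrac{R(\phi)}{R(1)}&\text{(original CBMeMBer [3])}.\end{cases}\tag{2.4}$$

No track is pruned or merged. The number of tracks after scan $k$ is $M_k$.

## 3. SMC-MeMBer and SMC-CBMeMBer Filters

We use the implementation of [3, 5]. Initially, $L$ independent particles are drawn from each track density.

*SMC Prediction*

Each particle is moved independently by a proposal density. Its weight is multiplied by $p_S$ and by the ratio of the transition density to the proposal. Birth densities are approximated by importance sampling with $L$ particles. Weights are normalized within each track. The existence probabilities of the surviving tracks are obtained by applying (2.1) to the previous particle measures.

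*SMC Update*

Equations (2.2)–(2.4) are applied exactly to the particle measures.

*Resampling*

Each track is resampled multinomially to $L$ particles.

A superscript $L$ denotes the resulting approximation. The largest error in an existence probability up to scan $n$ is

$$e_n=\max_{k\le n}\max_{i\le M_k}\left|r_k^{(i),L}-r_k^{(i)}\right|.\tag{3.1}$$

Expectations and probabilities refer to the particles unless stated otherwise.

## 4. Growth of the Mean-Square Errors for the SMC-MeMBer and SMC-CBMeMBer Filters

We assume that the following conditions hold at every scan, for some finite $\rho\ge1$:

1. Each of the functions $p_{S,k}$, $1-p_{S,k}$, $q_k$, and $\psi_{k,z}$ ($z\in Z_k$) is positive, with supremum at most $\rho$ times its infimum.
2. The motion is strongly mixing: $f_{k|k-1}(\mathbf x\mid\mathbf x')\le\rho f_{k|k-1}(\mathbf x\mid\mathbf x'')$ for all $\mathbf x,\mathbf x',\mathbf x''$.
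3. The ratios of the transition and birth densities to their proposals are at most $\rho$.
4. The initial and birth existence probabilities are known and lie in $(0,1)$, and $\kappa_k(z)>0$ for $z\in Z_k$.

The growth rates are listed in Table 1.

**Table 1:** Worst-case growth per scan.

| Filter | $\lambda$ | $\Lambda=\lambda^2$ |
|---|---|---|
| MeMBer | $2$ | $4$ |
| Modified CBMeMBer | $(1+\sqrt{37})/2$ | $(19+\sqrt{37})/2$ |
| Original CBMeMBer | $5$ | $25$ |

**Proposition 4.1.** *Suppose that Conditions 1–4 hold, and let*

$$H_n=\log(2+M_n)+\sum_{k=1}^n\log(2+|Z_k|).$$

*There is a constant $C_\rho$, depending only on $\rho$, such that for each of the three filters, all $n,L\ge1$, and every measurable $\varphi$ with $|\varphi|\le1$,*

$$E\left[e_n^2\right]+E\left[\max_{i\le M_n}\left\langle p_n^{(i),L}-p_n^{(i)},\varphi\right\rangle^2\right]\le C_\rho H_n\frac{\Lambda^n}{L}.\tag{4.1}$$

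The proof is given in Appendix A.1.

**Proposition 4.2.** *Fix one of the three filters and a number $1<\Lambda'<\Lambda$. There are a time-invariant finite-state model and a measurement sequence, with a fixed number of measurements per scan, that satisfy Conditions 1–4 with the transition kernel as proposal and have the following property. For some $c>0$ and $L_0$, and for all $n\ge1$,*

$$P\left(e_n^2\ge c\min\left\{1,\frac{(\Lambda')^n}{L}\right\}\right)\ge c\qquad(L\ge L_0),\tag{4.2}$$

$$\liminf_{L\to\infty}\ L\max_{i\le M_n}E\left[\left(r_n^{(i),L}-r_n^{(i)}\right)^2\right]\ge c(\Lambda')^n.\tag{4.3}$$

The models are described in Section 5, and the proof is completed in Appendix A.2.

If the numbers of measurements and birth tracks per scan are bounded, then $H_n=O(n)$. Under Conditions 1–4, the constants of [5] can therefore be replaced by $O(n\Lambda^n)$, and (4.3) excludes every smaller base. In terms of the horizon, $L$ particles remain accurate for $\beta\log L$ scans as $L\to\infty$ whenever $\beta<1/\log\Lambda$. By (4.2), this fails for some model and measurement sequence whenever $\beta>1/\log\Lambda$.

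The three worst cases occur on different models, so Table 1 does not rank the filters on any particular model.

## 5. Examples

We first construct ideal models, which do not satisfy Conditions 1 and 2. Appendix A.2 perturbs them so that they do.

There is a finite set of *labels*, and each scan contains one measurement of each label. Each label owns a few states. One or two of these are called *ports*, and at least one is not a port. There are also a *hidden* state and a *sink*. There are no births, $p_S=1$, and $q$ is the indicator of the hidden state. For a measurement of a given label, $\psi$ is the indicator of the states that the label owns.

An example specifies the following data:

- for each label, a number $w>0$ and one of its ports, called the *leak port*;
- for each owned state $\mathbf x$, a *source* port and a *strength* $a_{\mathbf x}>0$;
- a clutter intensity $\kappa=s\kappa_0$, where $s>0$ is a small common scale.

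Let $w_{\mathbf x}$ be the number $w$ of the label that owns the source of $\mathbf x$. In the *nominal* situation, the newest track of each label has predicted mass $w$ at the hidden state. It has predicted mass $sa_{\mathbf x}(1+w_{\mathbf x})$ at each state $\mathbf x$ whose source it owns. For the measurement whose label owns $\mathbf x$, this mass contributes

$$sa_{\mathbf x},\qquad\frac{sa_{\mathbf x}}{1+w_{\mathbf x}},\qquad\frac{sa_{\mathbf x}w_{\mathbf x}}{1+w_{\mathbf x}},\qquad sa_{\mathbf x}(1+w_{\mathbf x})\tag{5.1}$$

to $S(1)$, $A$, $B$, and $R(1)$, respectively. Equation (2.4) then determines the nominal masses of the new tracks at their ports. These masses do not depend on $s$.

The transitions are chosen to reproduce the nominal situation. A port of nominal mass $\pi$ sends probability $sa_{\mathbf x}(1+w_{\mathbf x})/\pi$ to each $\mathbf x$ of which it is the source. A leak port also sends probability $w/\pi$ to the hidden state. All remaining probability, from every state, goes to the sink. Each example has a small parameter $h$ with $w/\pi=O(h)$, so these are valid probabilities when first $h$ and then $s$ are small.

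The port masses now obey a closed recursion with the nominal masses as a fixed point. Suppose that the logarithm of the mass at a source port is perturbed by $x$, and that at the leak port of the same track by $y$. With $\ell=w/(1+w)$, the logarithmic derivatives of the four terms in (5.1) are

$$x-\ell y,\qquad x-2\ell y,\qquad x+(1-2\ell)y,\qquad x.\tag{5.2}$$

We use (5.2) to find the limit of the logarithmic Jacobian as $h\to0$. Below, the sums in (2.3) are divided by $s$, and a term is *dominant* if the rest of its sum is smaller by a factor $O(h)$.

*MeMBer Filter*

There are two labels, $+$ and $-$. Each owns two ports, also named $+$ and $-$, and a third state with an arbitrary source. In both labels, the source of port $\sigma$ is port $\sigma$ of label $\sigma$. The leak port of label $\sigma$ is port $-\sigma$. All strengths are $1$, $w=h^{-1}$, and $\kappa_0=h^2$. The port masses are $h^{-2}$.

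After one step, the perturbation $W^\sigma$ at port $\sigma$ is the same in both tracks. In the limit,

$$W_{k+1}^\pm=W_k^\pm-W_k^\mp.\tag{5.3}$$

The only nonzero eigenvalue is $2$.

*Modified CBMeMBer Filter*

There are six labels, $V^\pm$, $P^\pm$, and $Q^\pm$, and $\kappa_0=h^7$. We take $w=h^6$, $h^{-1}$, and $h^{-3}$ for $V^\pm$, $P^\pm$, and $Q^\pm$, respectively. The leak port of $P^\pm$ and $Q^\pm$ is the high port.

| Label | State | Source | Strength |
|---|---|---|---|
| $V^\pm$ | first | low port of $Q^\pm$ | $1$ |
| | second | low port of $P^\mp$ | $h$ |
| | port | port of $V^\pm$ | $h^3$ |
| $P^\pm,Q^\pm$ | first | port of $V^\mp$ | $1$ |
| | high port | port of $V^\pm$ | $h$ |
| | low port | port of $V^\mp$ | $h$ |

For $V^\pm$, the first state dominates $S(1)\sim B\sim1$, and the second dominates $A\sim h^2$. The port mass is asymptotic to $h^5$. For $P^\pm$ and $Q^\pm$, the first state dominates $S(1)\sim A\sim1$ and $B\sim h^6$. The port masses are asymptotic to $h^{-5}$.

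Let $W^\pm$ be the perturbation at the port of $V^\pm$. After one step, $P^\pm$ and $Q^\pm$ have the same perturbations $X^\pm$ and $Y^\pm$ at their low and high ports. By (2.4) and (5.2), the limiting recursion is

$$\begin{gathered}X_{k+1}^\pm=-W_k^\mp,\qquad Y_{k+1}^\pm=W_k^\pm-2W_k^\mp,\\ W_{k+1}^\pm=(X_k^\mp-2Y_k^\mp)-2(X_k^\pm-Y_k^\pm)+W_k^\pm.\end{gathered}$$

Therefore

$$W_{k+1}^\pm=W_k^\pm+5W_{k-1}^\pm-4W_{k-1}^\mp.\tag{5.4}$$

The symmetric and antisymmetric parts have characteristic equations $\xi^2=\xi+1$ and $\xi^2=\xi+9$. The eigenvalue of largest modulus is $(1+\sqrt{37})/2$.

*Original CBMeMBer Filter*

Fix $N\ge1$. For $0\le j<N$ there are labels $j^\pm$ of level $j$, with $w=h^{-5(N-j)}$. There are also labels $P^\pm$ and $Q^\pm$ of level $N$, with $w=h^{5N+4}$ and $w=h$, respectively. Put $\kappa_0=h^{5N+4}$ and $b_j=h^{5(N-j)+3}$. A label of level $j$ and sign $\pm$ owns the following states.

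| State | Source | Strength |
|---|---|---|
| first | port of $P^\pm$ | $1$ |
| second | port of $Q^\mp$ | $b_j/h$ |
| third (only if $j\ge1$) | port of $(j-1)^\mp$ | $hb_j$ |
| port | port of $P^\pm$ | $h$ |

The first state dominates $A\sim1$, and the second dominates $B\sim b_j$. For $j\ge1$, the third dominates $R(1)\sim h^{-1}$, and the port mass is asymptotic to $h^{-5(N-j)-1}$. For $j=0$, the first dominates $R(1)\sim1$, and the port mass is asymptotic to $h^{-5N-2}$.

After one step, the port perturbation $W_j^\pm$ depends only on the level and the sign. The limiting map is

$$W_0^\pm\leftarrow W_N^\pm-2W_N^\mp,\qquad W_j^\pm\leftarrow2W_N^\pm-2W_N^\mp-W_{j-1}^\mp\quad(j\ge1).\tag{5.5}$$

Its symmetric part is the negative of a cyclic permutation. Its antisymmetric part is the primitive nonnegative matrix given by $W_0\leftarrow3W_N$ and $W_j\leftarrow4W_N+W_{j-1}$. The Perron root solves

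$$1=4\sum_{j=1}^N\xi^{-j}+3\xi^{-N-1},$$

so it exceeds $4$ and tends to $5$ as $N\to\infty$.

In all three examples, the limiting Jacobian has a simple positive eigenvalue that strictly exceeds all others in modulus. Its eigenvector is nonzero at some leak port. Both properties persist for small $h>0$.

## 6. Conclusions and Future Work

Under strong mixing and bounded ratios, the worst-case bases for the growth of the mean-square errors of the three unpruned filters are $4$, $(19+\sqrt{37})/2$, and $25$. In particular, strong mixing alone does not give these filters time-uniform errors.

The examples use extreme parameters and atypical measurements. Sharp rates for a prescribed value of $\rho$, for typical measurements, and for filters with pruning are not determined here.

## Appendix

### A.1. Proof of Proposition 4.1

**Test functions.** Fix $n$ and $\varphi$. Define finite families of positive functions backward in time by $\mathcal T_n=\{1,\varphi+2\}$ and

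$$\begin{aligned}\mathcal T_k^-&=\{q_k\phi,\ \psi_{k,z}\phi:\ \phi\in\mathcal T_k,\ z\in Z_k\},\\ \mathcal T_{k-1}&=\{1,\ 1-p_{S,k}\}\cup\{p_{S,k}F_k\phi:\ \phi\in\mathcal T_k^-\}.\end{aligned}$$

Predicted tracks at scan $k$ are tested on $\mathcal T_k^-$, and updated tracks on $\mathcal T_k$. Each family has at most $2\prod_{k\le n}(2+|Z_k|)$ members. Condition 2 gives $\sup F_k\phi\le\rho\inf F_k\phi$, so every member satisfies

$$\sup\phi\le3\rho^3\inf\phi.\tag{A.1}$$

**The norm.** Consider a differentiable path of collections of tracks. Write $\delta G$ for the derivative of $\log G$ along the path, and put $\delta_i(\phi)=\delta(\mu_i(\phi))$.

Let $\omega=2/\lambda$ and $m(r)=1-br$, where $b=1-3/\lambda$ for the modified CBMeMBer filter and $b=0$ for the other two. In all cases $\omega\le m\le1$. Define

$$\|\delta\|=\max_{i,\phi,\phi'}\max\left\{\frac{|\delta_i(\phi)|}{m(r_i)},\ \frac{|\delta_i(\phi)-\delta_i(\phi')|}{\omega}\right\},$$

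where $\phi$ and $\phi'$ range over the relevant family.

**Lemma A.1.** *An exact prediction does not increase $\|\delta\|$. An exact update multiplies it by at most $\lambda$.*

*Proof.* By homogeneity, assume $\|\delta\|\le1$. For $0\le\theta\le1$,

$$|\delta_i(\phi)-\theta\delta_i(\phi')|\le(1-\theta)m(r_i)+\theta\omega\le m(r_i).\tag{A.2}$$

The logarithmic derivative of (2.1) has this form, with a subtracted term that does not depend on the test function. Prediction decreases $r_i$, the function $m$ is nonincreasing, and birth tracks have zero derivative. This proves the first assertion. The same argument with $\theta=0$ covers the legacy tracks.

Now consider a new track. By (A.2), $|\delta S(\phi)|\le1$ and $|\delta R(\phi)|\le1$. For each filter, the logarithmic derivatives of (2.4) at two test functions therefore differ by at most $2=\lambda\omega$. It remains to prove

$$|\delta\mu_U(\phi)|\le\lambda m(r_U).\tag{A.3}$$

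For the MeMBer filter, the left side is at most $1$.

For the other two filters, put $x_i=\delta_i(\psi)$, $y_i=\delta_i(q)$, and $d_i=x_i-y_i$. Since $\ell_i\le r_i$, we have $|x_i|,|y_i|\le m(\ell_i)$ and $|d_i|\le\omega$. Let

$$l=\frac{B}{A+B},\qquad u_i=\frac{(1-\ell_i)^2\mu_i(\psi)}{A},\qquad t_i=\frac{\ell_i(1-l)}{l(1-\ell_i)}.$$

The shares of track $i$ in $A$ and $B$ are $u_i$ and $u_it_i$. Thus $\sum u_i=\sum u_it_i=1$, and

$$\delta A=\sum_iu_i\left[d_i+(1-2\ell_i)y_i\right],\qquad\delta B=\sum_iu_i\left[t_id_i+2(1-l)\frac{\ell_i}{l}y_i\right].\tag{A.4}$$

We need two elementary inequalities. The first is

$$\frac{\ell_i}{l}=\frac{t_i}{1-l+lt_i}\le l+(1-l)t_i,\tag{A.5}$$

which reduces to $l(1-l)(1-t_i)^2\ge0$. The second is, for $P,Q\ge0$,

$$|Pd_i+Qy_i|\le\max\{Q,\ (1-\omega)Q+\omega P\}.\tag{A.6}$$

To prove it, write $Pd_i+Qy_i$ as $Px_i+(Q-P)y_i$ if $P\le Q$, and as $Qx_i+(P-Q)d_i$ otherwise.

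*Original CBMeMBer filter.* With $\theta=B/(\kappa+B)$,

$$\delta\mu_U(\phi)=\delta A-\theta\,\delta B+\delta R(\phi)-\delta R(1).$$

It suffices to show $|\delta A-\theta\,\delta B|\le3$. By convexity, only $\theta=0$ and $\theta=1$ need checking. First, $|\delta A|\le1+\omega$. Next, (A.4) gives

$$\delta A-\delta B=\sum_iu_i\left[(1-t_i)d_i-g_iy_i\right],\qquad g_i=\frac{2\ell_i}{l}-1.$$

We bound the absolute value of the bracket in three cases.

- If $g_i\le0$, then $t_i\le1$, and (A.6) gives the bound $1$.
- If $g_i\ge0$ and $t_i\le1$, it is at most $1+g_i$.
- If $t_i\ge1$, then $g_i\ge1$, and (A.6) gives $\max\{g_i,t_i-1\}$.

By (A.5), each bound is at most $1+l+(2-l)t_i$. Averaging with the weights $u_i$ gives $3$, which proves (A.3).

*Modified CBMeMBer filter.* Here $\lambda^2=\lambda+9$, $\omega\approx0.565$, and $b\approx0.153$. Hence

$$m(1)+3\omega=\frac9\lambda=\lambda-1,\qquad2b<\omega,\qquad1+2\omega<\lambda-1.\tag{A.7}$$

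Since $\delta S(1)=(1-l)\delta A+l\,\delta B$, we have

$$\delta\mu_U(\phi)=\delta S(\phi)+T,\qquad T=l\,\delta A-(\theta+l)\,\delta B.$$

Also $r_U\le1-l$, so $\lambda m(r_U)\ge3(1-l)+\lambda l$. It therefore suffices to prove

$$|T|\le2(1-l)+(\lambda-1)l\tag{A.8}$$

for $\theta=0$ and $\theta=1$.

For $\theta=0$, (A.4) and (A.5) give $|\delta B|\le\omega+2(1-l)$. Thus $|T|\le(1+2\omega)l+2l(1-l)$, and (A.8) follows from (A.7).

For $\theta=1$, (A.4) gives

$$T=\sum_iu_i(c_id_i-g_iy_i),\qquad c_i=l-(1+l)t_i,\qquad g_i=\frac{2\ell_i}{l}-l.$$

Note that $c_i\ge0$ exactly when $\ell_i\le l^2$. Put

$$\alpha=l\left(\omega+m(l^2)\right),\qquad\nu=\max\{2(1-l),\ (2-\omega)(1-l)+2\omega l\}.$$

Then $l\le\alpha\le2l$. We claim that $|c_id_i-g_iy_i|\le\alpha+\nu t_i$.

- If $\ell_i\le l^2/2$, then $c_i,-g_i\in[0,l]$, and (A.6) gives the bound $l$.
- If $l^2/2\le\ell_i\le l^2$, then $c_i,g_i\in[0,l]$, which gives the bound $l\omega+g_im(\ell_i)$. This increases with $\ell_i$, since its derivative is at least $2m(1)-b>0$. At $\ell_i=l^2$ it equals $\alpha$.
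- If $\ell_i\ge l^2$, then $0\le-c_i\le(1+l)t_i$. Also $0\le g_i\le l+2(1-l)t_i$ by (A.5). Now (A.6) gives the bound $l+\nu t_i$.

Averaging gives $|T|\le\alpha+\nu$. If $\nu=2(1-l)$, this is at most $2$, which implies (A.8). Otherwise, $m(l^2)\le m(1)+2b(1-l)$ gives

$$\alpha+\nu\le\left(m(1)+3\omega\right)l+(2-\omega+2b)(1-l),$$

and (A.8) follows from (A.7). ∎

**Sampling errors.** The SMC filter is the exact recursion interrupted by sampling operations: one initially, one after each prediction, and one after each update. Each operation keeps every $r_i$ and replaces $p_i$ by an empirical distribution $\hat p_i$. For one such operation, let

$$\Delta=\max_{i,\phi}\frac{|\langle\hat p_i-p_i,\phi\rangle|}{\inf\phi}.$$

Conditionally on the past, the particles $\mathbf x_j$ of a track are independent. Scale their unnormalized weights $w_j$ so that $\bar w=L^{-1}\sum_jw_j$ has mean one. Conditions 1 and 3 give $0\le w_j\le\rho^2$. Moreover,

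$$|\langle\hat p_i-p_i,\phi\rangle|\le\left|\frac1L\sum_jw_j\left(\phi(\mathbf x_j)-\langle p_i,\phi\rangle\right)\right|+|\bar w-1|\sup\phi,$$

and the sum on the right has mean zero. By (A.1) and Hoeffding's inequality [12], each ratio in the definition of $\Delta$ exceeds $t$ with probability at most $4\exp(-c_\rho Lt^2)$. A union bound over tracks and test functions, followed by integration, yields

$$E[\Delta^2]\le C_\rho H_n/L.\tag{A.9}$$

Join $p_i$ to $\hat p_i$ linearly, keeping $r_i$ fixed. Along this path $|\delta_i(\phi)|\le\Delta$, so $\|\delta\|\le5\Delta$. Suppose that the operation occurs at scan $j$ and that the recursion is continued exactly afterward. Lemma A.1 gives $\|\delta\|\le5\lambda^{n-j+1}\Delta$ at every later stage up to scan $n$.

The derivative of $r_i$ is $r_i(1-r_i)\delta_i(1)$. At scan $n$, the derivative of $\langle p_i,\varphi\rangle$ has absolute value at most $3|\delta_i(\varphi+2)-\delta_i(1)|$. The operation therefore changes each quantity in (4.1) by at most $15\lambda^{n-j+1}\Delta$.

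Finally, telescope over the sampling operations and apply Minkowski's inequality and (A.9). Since $\sum_{j=0}^n\lambda^{n-j+1}\le10\lambda^n$, this proves (4.1). ∎

### A.2. Proof of Proposition 4.2

Put $\lambda'=\sqrt{\Lambda'}$. Fix the relevant example of Section 5, with $N$ large if applicable and with $h$ and $s$ small, so that its dominant eigenvalue $\lambda_1$ exceeds $\lambda'$.

**The model.** The measurement space consists of one copy of $[1/2,3/2]^2$ for each label and one extra copy. The clutter intensity is $\kappa$ throughout. In the ideal model, the $j$th port of a label has measurement density $\zeta_j$ at the point $(\zeta_1,\zeta_2)$ of that label's square. Its other states have density $1$ on that square. The hidden state and the sink have density $1$ on the extra square.

Each scan contains one measurement in each label's square. Let $\zeta$ collect the coordinates attached to ports, and set unused coordinates to $1$. Section 5 is the case $\zeta=\mathbf1$.

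For $\varepsilon>0$, mix the transition kernel and the measurement densities with the uniform distributions, giving the latter weight $\varepsilon$. Set $p_S=1-\varepsilon$. Set $q=1-\varepsilon$ at the hidden state and $q=\varepsilon$ elsewhere. Conditions 1–3 now hold. To obtain densities on $\mathbb R$, one may replace the states by disjoint unit intervals.

List the tracks from newest to oldest and pad the list with zeros. Their masses form a vector in $\ell^1$. Let $\Phi_\varepsilon(\mu;\zeta)$ denote one exact scan. Let $\mu^*$ consist of the nominal new tracks and the nominal legacy tracks, so that $\Phi_0(\mu^*;\mathbf1)=\mu^*$. We take $\mu^*$ as the initial condition, so Condition 4 also holds.

The map $\Phi$ is smooth in $(\mu,\zeta,\varepsilon)$ near $(\mu^*,\mathbf1,0)$. Indeed, it is built from smooth functions of single tracks that vanish at zero, from their sums, and from quotients whose denominators are nonzero at this point.

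Let $\mathcal Y$ be the closed subspace in which each newest track is supported on its own states and all older tracks are supported on the hidden state. The map $\Phi_0$ takes values in $\mathcal Y$, and on $\mathcal Y$ it depends on $\mu$ only through the port masses. Consequently, its derivative $J$ at $(\mu^*,\mathbf1)$ has the same nonzero spectrum, with multiplicities, as the Jacobian of Section 5.

Let $v^*\in\mathcal Y$ be an eigenvector for $\lambda_1$. It is nonzero at a leak port, and hence has nonzero total mass in the corresponding legacy track. Call the position of that track $i^*$.

**The measurements.** At the nominal point, the logarithmic Jacobian of the new port masses with respect to $\zeta$ is $I+O(h)$. For the MeMBer filter it equals $I$. In the other examples, the ports contribute a fraction $O(h)$ of $A$, of $B$, and of the normalizing sum in (2.4). We may thus assume that this Jacobian is invertible.

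Choose $\zeta_k$ inductively so that the exact filter $\mu_k=\Phi_\varepsilon(\mu_{k-1};\zeta_k)$ has the nominal port masses. To see that this is possible, note that $\|\Phi_\varepsilon-\Phi_0\|\le C_0\varepsilon$ on a fixed neighborhood of $(\mu^*,\mathbf1)$. Suppose that $\mu_{k-1}$ is near $\mu^*$, has nominal port masses, and is within $C_0\varepsilon$ of $\mathcal Y$. Then $\Phi_\varepsilon(\mu_{k-1};\mathbf1)=\mu^*+O(\varepsilon)$. The inverse function theorem provides $\zeta_k$, and

$$\zeta_k=\mathbf1+O(\varepsilon),\qquad\mu_k=\mu^*+O(\varepsilon).\tag{A.10}$$

Since $\Phi_0$ takes values in $\mathcal Y$, the new state is again within $C_0\varepsilon$ of $\mathcal Y$. The induction therefore closes for small $\varepsilon$, and (A.10) holds uniformly in $k$.

**An expanding cone.** Write $X=\alpha(X)v^*+X^\perp$ for the spectral decomposition associated with $\lambda_1$. Since $\lambda_1$ is simple and strictly dominant, there are a number $\lambda_2<\lambda_1$ and an equivalent norm such that

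$$\|X\|=|\alpha(X)|+\|X^\perp\|,\qquad\|JX^\perp\|\le\lambda_2\|X^\perp\|.$$

Let $\mathcal C=\{X:\|X^\perp\|\le\gamma\alpha(X)\}$. Choose $\gamma>0$ so small that, for $X\in\mathcal C$, the total mass of track $i^*$ has absolute value at least $c_1\|X\|$, where $c_1>0$. For sufficiently small $\eta>0$,

$$X\in\mathcal C,\quad\|X'-JX\|\le2\eta\|X\|\quad\Longrightarrow\quad X'\in\mathcal C,\quad\alpha(X')\ge\lambda'\alpha(X).\tag{A.11}$$

Choose $v\in\mathcal Y$ with the same port masses as $v^*$, with zero legacy tracks, and with total mass zero in every track. This is possible because each label owns a state that is not a port. Then $Jv=\lambda_1v^*$. Decrease $\eta$ so that $\|X'-Jv\|\le2\eta\|v\|$ implies $X'\in\mathcal C$ and $\alpha(X')\ge\lambda'$.

By (A.10), we can now fix small $\varepsilon,\varrho>0$ such that, for every $k$, the derivative of $\Phi_\varepsilon(\cdot\,;\zeta_k)$ is within $\eta$ of $J$ on the ball of radius $\varrho$ about $\mu_{k-1}$.

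**The particles.** Put $X_k=\mu_k^L-\mu_k$, let $\tau=\inf\{k:\|X_k\|>\varrho\}$, and define

$$\xi_k=\mu_k^L-\Phi_\varepsilon(\mu_{k-1}^L;\zeta_k).$$

For $1\le k\le\tau$, the mean value inequality gives

$$\|X_k-JX_{k-1}\|\le\eta\|X_{k-1}\|+\|\xi_k\|.\tag{A.12}$$

On a finite state space, sampling changes a track in mean $\ell^1$ norm by at most a constant times $\mu_i(1)L^{-1/2}$. For $k\le\tau$, the total predicted mass is bounded above and away from zero. Because $\varepsilon>0$ is fixed, the update is bounded and Lipschitz on nonnegative vectors satisfying these mass bounds. Hence, conditionally on the initial sample,

$$E\left[\|\xi_k\|\,1_{\{k\le\tau\}}\right]\le C_1L^{-1/2},$$

with $C_1$ independent of $k$ and $L$. By Markov's inequality and a union bound, with conditional probability at least $1/2$,

$$\|\xi_k\|\le4C_1k^2L^{-1/2}\quad\text{for all }1\le k\le\tau.\tag{A.13}$$

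Fix a large constant $K$. Each initial newest track gives positive mass to all its own states. By the multinomial central limit theorem, $\sqrt L\,X_0$ therefore converges to a Gaussian vector whose support contains $Kv$. Consequently, for all large $L$, the event that both (A.13) and

$$\|\sqrt L\,X_0-Kv\|\le1\tag{A.14}$$

hold has probability at least some $c_2>0$. We work on this event, on which $\tau\ge1$ for large $L$.

If $K$ is large enough, (A.12)–(A.14) give $\|\sqrt L\,X_1/K-Jv\|\le2\eta\|v\|$. Thus $X_1\in\mathcal C$ and $\alpha(X_1)\ge K\lambda'L^{-1/2}$. Take $K$ also so large that $4C_1k^2\le\eta K(\lambda')^{k-1}$ for all $k$. Induction with (A.11) and (A.12) then yields

$$X_k\in\mathcal C,\qquad\|X_k\|\ge K(\lambda')^kL^{-1/2}\qquad(1\le k\le\tau).\tag{A.15}$$

At these times the odds of track $i^*$ are in error by at least $c_1\|X_k\|$. Its exact odds are bounded by (A.10), so

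$$\left|r_k^{(i^*),L}-r_k^{(i^*)}\right|\ge c_3\min\{1,\|X_k\|\}.\tag{A.16}$$

Apply (A.16) at $k=\min\{n,\tau\}$. If $\tau\le n$, then $\|X_k\|>\varrho$. Otherwise (A.15) applies at $k=n$. This proves (4.2).

Finally, fix $n$. Equations (A.12)–(A.14) give $\|X_k\|\le C(n)L^{-1/2}$ for $k\le\min\{n,\tau\}$, so $\tau>n$ on the same event when $L$ is large. Equations (A.15) and (A.16) at $k=n$ now prove (4.3). ∎

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mu_i$ | Track density multiplied by its odds of existence |
| $\ell_i$ | Existence probability of a legacy track |
| $q_k$ | Probability of a missed detection |
| $Z_k$, $M_k$ | Measurement set and number of tracks at scan $k$ |
| $L$ | Number of particles per track |
| $e_n$ | Largest existence-probability error up to scan $n$ |
| $\rho$ | Bound on the ratios in Conditions 1–3 |
| $\lambda$, $\Lambda$ | Growth rates in Table 1 |
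| $\delta$ | Logarithmic derivative along a path of tracks |
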